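# Limit Laws and a Universal Percolation Bias for Clustering with DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic error with which DBSCAN locates a positive split level of a continuous, compactly supported density, for Euclidean balls in a fixed dimension $d\ge2$. Suppose that the number of neighbors diverges and that the radius undersmooths by more than a logarithmic factor. Then the error, divided by the standard deviation of the density estimate, converges in probability to a constant that does not depend on the density. This constant is the percolation threshold of a Gaussian field. It is strictly positive and grows like $\sqrt{d\log d}$. If the first split occurs at a single nondegenerate saddle, we also treat larger radii. For radii of order $n^{-1/(d+4)}$ we then obtain a continuous limit law and asymptotically exact confidence intervals.

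## 1 Introduction

The algorithm DBSCAN (Ester et al., 1996) takes a data set $D$ of size $n$, a radius $\delta$, and a level $\rho$. It keeps the samples whose $\delta$-ball contains at least $\rho n\delta^d$ samples, and it links two kept samples if they are closer than $a\delta$. The original algorithm has $a=1$, and the version of Sriperumbudur and Steinwart (2012) has $a=2$. These authors showed that, after spurious clusters are pruned, the first split of the output estimates the first level $\rho^*$ at which the level sets of the density $h$ become disconnected. Our goal is to find the error of this estimate, including its sign, its constant, and its distribution.

Rates for split levels and cluster trees are given by Chaudhuri and Dasgupta (2010), Steinwart (2015), Wang et al. (2019), and Steinwart et al. (2023). Their upper bounds control the density estimate uniformly. This yields a stochastic error of order $\sigma_n\sqrt{\log n}$, where $\sigma_n=(\rho^*/(n\delta^d))^{1/2}$ is the asymptotic pointwise standard deviation. The confidence sets of Kim et al. (2016) also use the supremum norm, and they target a smoothed density. For a smooth kernel with *fixed* bandwidth, the critical values of the estimate are asymptotically normal (Chazal et al., 2018). To our knowledge, no limit theorem on the scale $\sigma_n$ was available for DBSCAN's split level $\hat\rho$.

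Experience with density estimation suggests that undersmoothing should make $(\hat\rho-\rho^*)/\sigma_n$ asymptotically standard normal. We show that this is false. Let $d\geq2$, let $h$ be continuous with compact support and $\rho^*>0$, and let the parameters satisfy the consistency condition (5) below.

* If $h$ is $\alpha$-Hölder and $n\delta^{d+2\alpha}(\log n)^{2\alpha}\to0$, then
$$\hat\rho=\rho^*+(\ell_c+o_P(1))\,\sigma_n ,$$
where $\ell_c\in(0,\infty)$ depends only on $d$ and $a$ (Theorem 5.1). No thickness, separation, or flatness condition is needed. Subtracting this bias gives an estimate of $\rho^*$ that is of smaller order in error than the density estimate at any fixed point of that level.
* If the split occurs at a single nondegenerate saddle, the same expansion holds for $\delta\ll n^{-1/(d+4)}$. At the critical order the rescaled error has a continuous limit law, and above it a deterministic term of order $\delta^2$ takes over (Theorem 5.3).
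* In the undersmoothed range, the usual normal interval has limiting coverage zero or one, unless its quantile equals $\ell_c$. In the saddle case at the critical order, we construct intervals with the nominal limiting coverage (Corollary 5.4).

The link between single linkage and percolation goes back to Hartigan (1981) and Penrose (1995). Lachièze-Rey and Muirhead (2023) compare critical levels of planar shot noise fields with those of their smooth Gaussian limits. Our main task is to prove a sharp phase transition for the limit field of DBSCAN. Severo (2022) proved such a result for smooth fields and ordinary connectivity, but our field is not differentiable and our paths may jump. We adapt the methods of Duminil-Copin et al. (2019a), Burton and Keane (1989), and Grimmett and Marstrand (1990). The idea of trading a change of level for independent noise appears in Duminil-Copin et al. (2023) and Severo (2022). Here we derive such a comparison from Gaussian isoperimetry.

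Section 2 fixes notation. Section 3 studies the Gaussian field, and Section 4 transfers its phase transition to DBSCAN. The statistical results are proved in Section 5.

## 2 Preliminaries: Chains, clusters, and a Gaussian field

Throughout, $d\ge2$ and $a>0$ are fixed, $B(x,r)$ is the open Euclidean ball, and $\mu$ is Lebesgue measure scaled so that $\mu(B(x,r))=r^d$. The samples are i.i.d. with a continuous, compactly supported $\mu$-density $h$, whose modulus of continuity is $\omega$. We fix a closed ball $X$ containing the support in its interior. For $z\in\mathbb Z^d$ we write $Q_z=z+[-\frac12,\frac12)^d$. Two lattice sites are $*$-adjacent if they differ by at most one lattice spacing in each coordinate.

**Chains.** A *chain* is a finite sequence of points with steps shorter than $a$, and a *$\delta$-chain* is one with steps shorter than $a\delta$. We write "$S\leftrightarrow T$ in $O$" if some chain in $O$ starts in $S$ and ends in $T$. Chains partition $O$ into *chain components*. Only finitely many of these meet any bounded set.

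**Clusters.** Let $M_\rho=\{h\ge\rho\}$. The *merge level* $m(S,T)$ is the supremum of $\min_\gamma h$ over all curves $\gamma$ from $S$ to $T$. The following is the notion of Sriperumbudur and Steinwart (2012), restricted to positive split levels.

**Definition 2.1.** *The density $h$ can be clustered between $\rho^*>0$ and $\rho^{**}>\rho^*$ if $M_\rho$ is connected for $0<\rho<\rho^*$, while for $\rho^*<\rho\le\rho^{**}$ it has exactly two connected components, each containing one component of $M_{\rho^{**}}$. The two components $A_1^*,A_2^*$ of $\{h>\rho^*\}$ are the clusters.*

**The Gaussian field.** Let $W$ be white noise with control measure $\mu$, and put
$$F(x)=W(B(x,1)),\qquad F_Q(x)=W(B(x,1)\cap Q),\qquad O_\ell=\{F>\ell\}.$$
If $\xi$ is uniform on the unit ball, then
$$\operatorname{Cov}(F(x),F(y))=\Pr(|\xi_1|>|x-y|/2). \tag{1}$$
We use continuous versions of these fields. They have the following properties.

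$(a_1)$ **Invariance.** $F$ is stationary and isotropic. Its restrictions to sets at distance at least 2 are independent, so it is ergodic.

$(a_2)$ **Association.** Increasing events of $F$, or of $F_Q$, are positively correlated, because the covariances are nonnegative (Pitt, 1982).

$(a_3)$ **Shifts.** Let $\psi_r(x)=\mu(B(x,1)\cap B(0,r+1))$, which is 1 on $B(0,r)$ and 0 outside $B(0,r+2)$. Then $F=F'+\zeta\psi_r$, where the normal variable $\zeta=W(B(0,r+1))/(r+1)^d$ is independent of $F'$. In particular, $F$ and $F+t\psi_r$ have equivalent laws.

$(a_4)$ **Isoperimetry.** Let $\psi$ be the indicator of a set outside which $F_Q$ vanishes. If $\mathcal A$ is increasing and $p=\Pr(F_Q\in\mathcal A)$, then
$$\Pr(F_Q+\varepsilon\psi\in\mathcal A)\ge p+(1-e^{-\varepsilon})p(1-p).$$

To see $(a_4)$, note that every function in the Cameron–Martin unit ball of $F_Q$ is bounded in absolute value by $\psi$. By Borell (1975), the left side is thus at least $\Phi(\Phi^{-1}(p)+\varepsilon)$, where $\Phi$ is the normal distribution function. Since $\Phi'\ge\Phi(1-\Phi)$, the odds increase by a factor of at least $e^\varepsilon$, which gives the claim.

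## 3 The Percolation Threshold

We define
$$\ell_c=\ell_c(d,a):=\sup\{\ell: O_\ell\text{ almost surely has an unbounded chain component}\}.$$
Let $Z(r,t)$ be the union of the balls $B(z,r)$, where each $z\in\mathbb Z^d$ is selected with probability $t$, independently of everything else. Our first result shows that a small change of level outweighs adding or deleting such balls.

**Lemma 3.1.** *For all $\ell\in\mathbb R$ and $\varepsilon,r>0$ there is a $t\in(0,\frac12)$ with the following property. Let $S,T,G,V$ be open, with $V$ bounded, and let $\mathcal A=\{O: S\leftrightarrow T\text{ in }(O\cup G)\cap V\}$. Then $Z=Z(r,t)$ satisfies*
$$\Pr(O_\ell\cup Z\in\mathcal A)\le\Pr(O_{\ell-\varepsilon}\in\mathcal A),\qquad \Pr(O_\ell\setminus\overline Z\in\mathcal A)\ge\Pr(O_{\ell+\varepsilon}\in\mathcal A).$$

*Proof.* Only finitely many sites $z$ matter. One at a time, we discard the random ball at $z$ and instead raise the field by $\varepsilon/J$ on $B(z,r+2)$. Here $J$ bounds the overlap of the closures of these balls, so the total increase is at most $\varepsilon$. It suffices to show that no replacement lowers the probability of $\mathcal A$.

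Let $Q=B(z,r+1)$. Condition on the noise outside $Q$ and on the other random balls. Let $p'$ and $p$ be the conditional probabilities of $\mathcal A$ with and without the ball at $z$. On $B(z,r)$ we have $F=F_Q$, and the event that $F\ge\ell+1$ there has probability $q>0$ by $(a_3)$. On this event the ball is redundant, so $(a_2)$ gives $p\ge qp'$. Hence
$$p'-p\le\min\{p/q,\,1-p\}\le 2p(1-p)/q .$$
Before the replacement the probability is $p+t(p'-p)$. Afterwards it is at least $p+(1-e^{-\varepsilon/J})p(1-p)$ by $(a_4)$. Thus any $t\le q(1-e^{-\varepsilon/J})/2$ works.

For the second inequality, apply the same argument to $-F$ and the complement of $\mathcal A$, lowering $F$ on closed balls. A deletion is redundant when $F\le\ell$ on the deleted ball. □

Let $r_0=2a+3+2\sqrt d$ and $\theta_j(\ell)=\Pr(B(0,r_0)\leftrightarrow\{|x|>j\}\text{ in }O_\ell)$. The next theorem shows that both phases can be recognized in bounded regions.

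**Theorem 3.2.**

*i) If $\ell>\ell_c$, then $\theta_j(\ell)$ decays exponentially in $j$.*

*ii) If $\ell<\ell_c$, then $O_\ell$ almost surely has exactly one unbounded chain component.*

*iii) If $\ell<\ell_c$ and $\eta>0$, there is an integer $L$ such that, for all large multiples $N$ of $L$,*
$$\Pr\big(B(0,L)\leftrightarrow B(Ne_1,L)\text{ in }O_\ell\cap B(0,4N)\big)\ge1-\eta .$$

*Proof of i).* Let $\ell$ range over a compact interval above $\ell_c$. By $(a_3)$, each $\theta_j$ is smooth, and $\theta_0$ and $1-\theta_j$ are bounded away from zero. The event defining $\theta_j$ depends on finitely many of the independent fields $F_{Q_z}$. The inequality of O'Donnell et al. (2005), in the product-space form of Duminil-Copin et al. (2019b), states that
$$\theta_j(1-\theta_j)\le\sum_z\pi_zI_z .$$
Here $I_z$ is the probability that resampling $F_{Q_z}$ changes the outcome, and $\pi_z$ is the probability that a given algorithm deciding the event reveals $F_{Q_z}$.

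Choose $s$ uniformly from $\{1,\dots,j\}$. Within $B(0,j+r_0)$, explore the chain components that meet the shell $\{s\le|x|\le s+r_0\}$. This decides the event. A site $z$ is revealed only if $B(z,r_0)$ meets the shell or is joined to it. Averaging over $s$ gives $\pi_z\le Cj^{-1}\sum_{i<j}\theta_i$.

Next, raise the field by $\varepsilon$ on the balls $B(z,r_0)$ one after another, and apply $(a_4)$ conditionally each time. If $J$ bounds their overlap, we get
$$\theta_j(\ell-J\varepsilon)-\theta_j(\ell)\ge\tfrac12(1-e^{-\varepsilon})\sum_zI_z^\varepsilon ,$$
where $I_z^\varepsilon$ is the influence after the preceding shifts. These shifts change the event with probability at most the left side, so $I_z^\varepsilon\to I_z$ as $\varepsilon\to0$. Altogether,
$$-\theta_j'\ge c\,\frac{j\,\theta_j}{\sum_{i<j}\theta_i},\qquad j\ge1 .$$
By Duminil-Copin et al. (2019a, Lemma 3.1), these inequalities yield a point of the interval above which $\theta_j$ decays exponentially and below which $\lim_j\theta_j>0$. The limit vanishes on our interval, so this point is the left endpoint.

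*Proof of ii).* By ergodicity, the number of unbounded components is almost surely constant. Adding a large multiple of $\psi_r$ merges those that meet $B(0,r)$ and creates no new one. By $(a_3)$, the number is therefore 1 or $\infty$.

In the latter case, merging three of them shows that, with positive probability, some component has at least three unbounded pieces outside $B(0,r+2)$. Hence, for some $R$, the origin is *branching* with positive probability. By this we mean that removing some chain component of $O_\ell\cap B(0,R)$ splits its component in $O_\ell$ into at least three unbounded pieces.

Consider the branching sites in $B(0,s/2)$ of a lattice with spacing $2R+2a$, and contract the corresponding disjoint sets to vertices. Partition the shell $\{s\le|x|\le s+a\}$ into $O(s^{d-1})$ cells of diameter less than $a$, and mark one point of $O_\ell$ in each cell that has one. Take a minimal forest joining the marked points of each component. Its leaves are marked, and every contracted vertex has degree at least three in it. So there are $O(s^{d-1})$ branching sites, although their expected number has order $s^d$. This is a contradiction.

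*Proof of iii).* After renaming levels, it suffices to prove the claim at level $\ell-2\varepsilon$ whenever $\ell+\varepsilon<\ell_c$.

The ball $B(0,b)$ meets an unbounded component of $O_{\ell+\varepsilon}$ with probability tending to one as $b\to\infty$. Cover the unit sphere by a fixed number of balls of radius $1/100$ centered on it. Isotropy and $(a_2)$ then give numbers $\eta_b\to0$ such that, whenever $u=|x-y|\ge\max\{b,100a\}$,
$$\Pr\big(B(x,b)\leftrightarrow B(y,u/50)\text{ in }O_{\ell+\varepsilon}\cap B(x,u+a)\big)\ge1-\eta_b. \tag{2}$$
Let $t$ be given by Lemma 3.1 for $(\ell,\varepsilon,r_0)$, and $t'$ for $(\ell-\varepsilon,\varepsilon,b)$. We will choose first $b\ge r_0$ and then $L$ large.

*The exploration.* Let $N=jL$, and consider the planar grid $L(\{-j,\dots,2j\}\times\{-j,\dots,j\}\times\{0\}^{d-2})$. We grow a chain-connected set $\mathcal C$. For each accepted site $v$, it contains a *seed* $B(x,b)$ with $x\in\mathbb Z^d\cap B(v,L/10)$. Initially $\mathcal C=B(0,b)$ and the origin is accepted. As long as some accepted $v$ has an untested neighbor $v'$, we put $V=B(v',3L)$ and test $v'$ as follows.

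1. Select each $z\in\mathbb Z^d\cap B(v',4L)$ with probability $t/81$. Add to $\mathcal C$ the selected balls $B(z,r_0)$ that meet it.
2. Add all points reachable from $\mathcal C$ by chains continuing in $O_\ell\cap V$.
3. Select each $z\in\mathbb Z^d\cap B(v',L/10)$ with probability $t'/81$. Add the selected balls $B(z,b)$ that meet $\mathcal C$, and accept $v'$ if there is one.

All selections are independent. Each $z$ takes part in at most 81 tests, so the added balls can be coupled to lie in $Z(r_0,t)\cup Z(b,t')$.

*A test succeeds with high conditional probability.* Condition on the earlier outcomes, the seed centers, and the union $\Delta$ of the cubes $Q_z$ that meet $\mathcal C$. A chain leaving $\Delta$ first does so within distance $a$ of $\Delta$. The conditioning event therefore depends only on earlier selections and on $F$ within distance $a$ of $\Delta$. By $(a_1)$, the restriction of $F$ to $E=\{y:d(y,\Delta)>a+2\}$ keeps its unconditional law.

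Let $T=B(v',L/20)$ and suppose first that $T\subset E$. Call $y$ a *contact* if $d(y,\Delta)\le2a+2$ and $y\leftrightarrow T$ in $O_\ell\cap V\cap E$. Let $\mathcal N$ be the number of cubes containing a contact. It depends only on $F|_E$. Every chain in $O_\ell\cap V$ from $T$ to the seed of $v$ contains a contact, so deleting the balls $B(z,r_0)$ at these $\mathcal N$ cubes destroys all such chains. For fixed $\Delta$ and under the unconditional law, Lemma 3.1 and (2) thus give
$$\mathbb E\,t^{\mathcal N}\le\eta_b .$$
On the other hand, each of these balls meets $\mathcal C$. If Step 1 selects one of them, then Step 2 reaches $T$. Define $s\in(0,1)$ by $t^s=1-t/81$. By Jensen's inequality, the conditional probability that none is selected is
$$\mathbb E(1-t/81)^{\mathcal N}\le\eta_b^{\,s}.$$
If $T\not\subset E$, then $\mathcal C$ is already within distance $r_0$ of $T$.

Once $\mathcal C$ is that close to $T$, it meets at least $cL$ cubes centered in $B(v',L/10)$, because it is chain-connected and contains the seed of $v$. So the test fails with conditional probability at most
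$$\beta:=\eta_b^{\,s}+(1-t'/81)^{cL}.$$
Since $s$ does not depend on $b$, we can make $\beta$ arbitrarily small.

*Conclusion.* The accepted sites dominate the cluster of the origin in independent site percolation with parameter $1-\beta$. For small $\beta$, contour counting shows that this cluster contains $Ne_1$ with probability at least $1-\eta$, uniformly in $j$. For large $j$ we have $\mathcal C\subset B(0,4N)$. The required connection then holds in $O_\ell\cup Z(r_0,t)\cup Z(b,t')$, and two applications of Lemma 3.1 transfer it to $O_{\ell-2\varepsilon}$. □

We have no closed formula for $\ell_c$, but it can be simulated. By Theorem 3.2, the highest level at which $B(0,N)$ is joined to the complement of $B(0,2N)$ converges to $\ell_c$ in probability. The next result gives its sign and size.

**Theorem 3.3.** *For all $d\ge2$ and $a>0$ we have $0<\ell_c(d,a)<\infty$. For fixed $a$, we have $\ell_c(d,a)/\sqrt{d\log d}\to1$ as $d\to\infty$.*

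*Proof. Positivity.* Let $s=a/4$. The spectral density of $F$ on $s\mathbb Z^d$ is a multiple of the periodization of $|\widehat{\mathbf 1}_{B(0,1)}|^2$ over $(2\pi/s)\mathbb Z^d$. This Fourier transform vanishes only on spheres whose radii are the positive zeros of the Bessel function $J_{d/2}$, and the gaps between these zeros are bounded below. Since $d\ge2$, every coset of the lattice contains points with distinct but arbitrarily close norms. The periodization is therefore positive everywhere. Being lower semicontinuous and periodic, it is bounded away from zero. On $s\mathbb Z^d$ we may thus write $F=G+\kappa\xi$ in law, where $\kappa>0$, $G$ is centered Gaussian, and the $\xi_x$ are i.i.d. standard normal and independent of $G$.

Pair each $x\in2s\mathbb Z^2\times\{0\}^{d-2}$ with $x'=x+se_1$, and let $\bar G_x=(G_x+G_{x'})/2$. A maximum of two numbers is their mean plus half their absolute difference. Moreover, $|t+\zeta|$ stochastically dominates $|\zeta|$ for centered normal $\zeta$. Hence, given $G$, the independent variables $\max\{F(x),F(x')\}$ dominate $\bar G_x+\kappa\max\{\xi_x,\xi_{x'}\}$.

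There is an $\eta>0$ such that
$$\Phi(\eta+u)^2+\Phi(\eta-u)^2\le1\qquad\text{for all }u\in\mathbb R. \tag{3}$$
Indeed, the Gaussian tails give (3) for large $|u|$, uniformly in $\eta\in[0,1]$, and the inequality is strict at $\eta=0$. By (3), the variable $\max\{\xi_x,\xi_{x'}\}-\eta$ dominates its negative. Therefore the field
$$Y_x=\bar G_x+\kappa(\max\{\xi_x,\xi_{x'}\}-\eta)$$
dominates $-Y$.

In any lattice square, either $\{Y>0\}$ has a horizontal $*$-crossing or $\{Y<0\}$ has a vertical crossing. So $\{Y>0\}$ crosses in one of the two directions with probability at least $1/2$. Points of $*$-adjacent pairs are at distance at most $\sqrt{13}\,s<a$. Thus $\theta_j(\kappa\eta)$ cannot decay exponentially, and Theorem 3.2 gives $\ell_c\ge\kappa\eta$.

*Size.* Let $b(r)=\mathbb E\sup_{B(0,r)}F$. We claim that
$$b(a/8)-C(a)\le\ell_c\le b(1)+\sqrt{2d\log(17+2a)}. \tag{4}$$
By Gaussian concentration, the supremum deviates from $b(r)$ by more than $u$ in a given direction with probability at most $e^{-u^2/2}$. For the lower bound, apply contour counting to the balls $B(v,a/8)$ with $v\in(a/2)\mathbb Z^2\times\{0\}^{d-2}$. Their range of dependence does not depend on $d$.

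For the upper bound, thin a long chain by letting $x_{i+1}$ be the point following its last visit to $B(x_i,6)$. Replace each $x_i$ by a nearest point $z_i$ of a maximal 1-separated set. The fields on the balls $B(z_i,1)$ are independent, and there are at most $(17+2a)^d$ choices for $z_{i+1}$ given $z_i$. A union bound proves (4).

It remains to show $b(r)\sim\sqrt{d\log d}$ for fixed $r$. The ball contains at least $(r\sqrt d/\log d)^d$ points at mutual distance at least $(\log d)/\sqrt d$. By (1) and Chebyshev's inequality, their correlations are at most $4/\log^2d$. The Sudakov–Fernique inequality then gives the lower bound. Conversely, a net of mesh $1/(\sqrt d\log d)$ has at most $(3r\sqrt d\log d)^d$ points, so the expected maximum over it is at most $(1+o(1))\sqrt{d\log d}$. By (1), $\operatorname{Var}(F(x)-F(y))\le C\sqrt d\,|x-y|$. Dudley's entropy bound therefore shows that the remainder is $O(\sqrt d)$. □

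## 4 The Clustering Algorithm

Let $\delta=\delta_n$, and put
$$\hat h(x)=\frac{\#(D\cap B(x,\delta))}{n\delta^d},\qquad \sigma_n(\rho)=\sqrt{\frac{\rho}{n\delta^d}}.$$
Let $\hat m(S,T)$ be the maximum of $\min\hat h$ over all $\delta$-chains in $D$ from $S$ to $T$, or zero if there is none. This is the highest level at which one DBSCAN cluster has core points in both sets.

---
**Algorithm 1** Estimate the first split level

**Require:** A data set $D$, a radius $\delta$, and a pruning height $\varepsilon_n$.

1. Compute $\hat h(x)$ and $\hat m(x,y)$ for all $x,y\in D$.
2. Call $(x,y)$ *admissible* if $\min\{\hat h(x),\hat h(y)\}\ge\hat m(x,y)+\varepsilon_n$.
3. **Return** the smallest value $\hat\rho$ of $\hat m(x,y)$ over the admissible pairs, or zero if there is none.
---

This is the pruning rule of Sriperumbudur and Steinwart (2012), except that all levels are inspected. Their grid of levels is coarser than the error we want to describe. Our consistency condition is
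$$\delta\to0,\qquad\varepsilon_n\to0,\qquad e_n:=\sqrt{\frac{\log n}{n\delta^d}}+\omega(\delta)=o(\varepsilon_n). \tag{5}$$
Under this condition, pruning selects the correct split without changing its level.

**Lemma 4.1.** *Suppose that $h$ can be clustered and that (5) holds. Let $U_i$ be a ball whose closure lies in $A_i^*$. Then $m(U_1,U_2)=\rho^*$ and $\Pr(\hat\rho=\hat m(U_1,U_2))\to1$.*

*Proof.* The first claim follows from Definition 2.1. We have $\|\hat h-h\|_\infty=O_P(e_n)$ by Sriperumbudur and Steinwart (2012, Theorem 3.1). By a union bound over a grid, with probability tending to one every ball $B(x,a\delta/4)$ with $h(x)\ge Ce_n$ contains a sample. Approximating curves by $\delta$-chains, and interpolating $\delta$-chains linearly, shows that $|\hat m-m|=O_P(e_n)$ uniformly on $D\times D$. We may thus assume that both errors are at most some $e=o(\varepsilon_n)$ and that each $U_i$ contains a sample.

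Every pair $(y_1,y_2)$ with $y_i\in D\cap U_i$ is then admissible, and $\hat m(y_1,y_2)\le\rho^*+e$. Let $(x_1,x_2)$ attain $\hat\rho$. Since $h(x_i)\ge m(x_1,x_2)+\varepsilon_n-2e$, the level sets just above $m(x_1,x_2)$ are disconnected. Hence $\rho^*\le m(x_1,x_2)\le\rho^*+2e$, and the $x_i$ lie in different components of $M_{\rho^*+\varepsilon_n/2}$. After relabeling, $\hat m(x_i,y_i)>\rho^*+e$ for $i=1,2$. Concatenating chains gives $\hat m(x_1,x_2)=\hat m(y_1,y_2)$. □

We now transfer Theorem 3.2 to a Poisson process $\Pi_\lambda$ with intensity $\lambda\mu$. Call $x\in\Pi_\lambda$ an *$\ell$-core point* if $\Pi_\lambda(B(x,1))>\lambda+\ell\sqrt\lambda$.

**Lemma 4.2.** *Let $\ell\neq\ell_c$. There are an integer $N$ and constants $c,C>0$ such that, for all large $\lambda$, the sites of $N\mathbb Z^d$ can be labeled good or bad, jointly with $\Pi_\lambda$, with the following properties.*

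*i) The bad $*$-component of a given site has diameter larger than $t$ with probability at most $Ce^{-ct}$.*

*ii) If $\ell>\ell_c$, a chain of $\ell$-core points of diameter larger than $2dN$ meets $v+NQ_0$ only if $v$ is bad.*

*iii) If $\ell<\ell_c$, then for each nearest-neighbor path $v_0,\dots,v_j$ of good sites with $j\ge1$, some chain of $\ell$-core points joins $B(v_0,N)$ to $B(v_j,N)$ within distance $5N$ of the path.*

*Proof.* Balls form a VC class. Hence the process
$$x\mapsto\lambda^{-1/2}(\Pi_\lambda-\lambda\mu)(B(x,1)\cap Q_0)$$
converges weakly to $F_{Q_0}$ in the supremum norm, and the two can be coupled so that their distance tends to zero in probability (van der Vaart and Wellner, 1996, Sections 1.10 and 3.5). We use independent copies of this coupling in all cubes. Summing over the cubes couples $F$ with the normalized count field $F_\lambda$.

Let $\ell>\ell'>\ell_c$. Call $v$ good if no chain in $O_{\ell'}$ joins $v+NQ_0$ to the complement of $B(v,dN)$, and $|F_\lambda-F|<\ell-\ell'$ on $B(v,dN+a)$. Then ii) holds. By Theorem 3.2 i), a site is bad with arbitrarily small probability if first $N$ and then $\lambda$ is large.

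Let $\ell<\ell'<\ell_c$, and consider the following two events.

* For each neighbor $v'$ of $v$, we have $B(v,L)\leftrightarrow B(v',L)$ in $O_{\ell'}\cap B(v,4N)$.
* Any two points of $O_{\ell'}\cap B(v,L)$ that are joined in $O_{\ell'}$ to the complement of $B(v,N/2)$ are joined to each other in $O_{\ell'}\cap B(v,N)$.

By Theorem 3.2 iii) and ii), both have probability arbitrarily close to one for a suitable $L$ and a large $N\ge4L$. Finitely many chains witness both events, as one sees by partitioning $B(v,L)$ into sets of diameter less than $a/2$. For small $s>0$, we therefore lose little probability by requiring that the joining chains have steps shorter than $a-2s$, and that $F$ varies by less than $(\ell'-\ell)/2$ over distance $s$ in $B(v,5N)$.

Call $v$ good if all this holds and, throughout $B(v,5N)$, we have $|F_\lambda-F|<(\ell'-\ell)/2$ and every point is within distance $s$ of $\Pi_\lambda$. For large $\lambda$, a site is again bad with arbitrarily small probability. Along a good path, concatenate the chains and move each of their points to a nearby point of $\Pi_\lambda$. This proves iii).

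In both cases, the range of dependence of the labels, measured in lattice spacings, is bounded in terms of $d$. Counting paths gives i). □

For a general density, it remains to find a wide enough bridge between the two sets and a wide enough wall separating them.

**Theorem 4.3.** *Let $U_1,U_2\subset X$ be balls with disjoint closures. Let $\rho>0$, $\delta\to0$, $n\delta^d\to\infty$, and $\eta_n=o(\sigma_n(\rho))$. Let $w_n:X\to(0,d(U_1,U_2)/2)$ be 1-Lipschitz functions with*
$$\sum_{x\in\delta\mathbb Z^d\cap X}e^{-cw_n(x)/\delta}\to0\qquad\text{for every }c>0. \tag{6}$$
*Write $B_x=B(x,w_n(x))$ and assume the following for all large $n$.*

$(b_1)$ *There is a curve in $X$ with endpoints $x_1,x_2$ such that $B_{x_i}\subset U_i$, and $h\ge\rho-\eta_n$ on $B_x$ for all points $x$ of the curve.*

$(b_2)$ *Every curve in $X$ from $U_1$ to $U_2$ has a point $x$ with $h\le\rho+\eta_n$ on $B_x$.*

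*Then $(\hat m(U_1,U_2)-\rho)/\sigma_n(\rho)\to\ell_c$ in probability.*

*Proof.* Let $k=n\delta^d\rho$ and fix $\varepsilon>0$. Since $k=o(n)$, with probability tending to one $D$ is sandwiched between Poisson processes with intensities $n(1\pm\varepsilon/\sqrt k)h\,d\mu$. We use Lemma 4.2 with space scaled by $\delta$, and we regard sites outside $X$ as good. By (6), with probability tending to one,
$$\operatorname{diam}K\le w_n(v)/10\quad\text{for all bad $*$-components $K$ and all }v\in K. \tag{7}$$
Condition (6) also implies $\inf_Xw_n/\delta\to\infty$.

*Upper bound.* On $\{h\le\rho+\eta_n\}$, the larger process can be embedded in $\delta\Pi_\lambda$ with $\lambda=k+2\varepsilon\sqrt k$. Suppose that $\hat m(U_1,U_2)\ge\rho+(\ell_c+4\varepsilon)\sigma_n(\rho)$, and apply $(b_2)$ to the polygon through an optimal $\delta$-chain. Consider a piece of this chain from $B(x,a\delta)$ to its first exit from $B(x,w_n(x)/2)$. Its neighbor counts involve only points of $B_x$, and they are at least
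$$k+(\ell_c+4\varepsilon)\sqrt k>\lambda+(\ell_c+\varepsilon)\sqrt\lambda .$$
Lemma 4.2 ii) at level $\ell_c+\varepsilon$ then yields a bad $*$-component of diameter at least $w_n(x)/3$ within distance $O(\delta)$ of $x$. This contradicts (7).

*Lower bound.* On $\{h\ge\rho-\eta_n\}$, the smaller process can be coupled to contain $\delta\Pi_\lambda$ with $\lambda=k-2\varepsilon\sqrt k$. Use Lemma 4.2 at level $\ell_c-\varepsilon$, and follow the curve in $(b_1)$ by a nearest-neighbor path of sites.

The *outer boundary* of a finite $*$-connected set $K$ consists of its $*$-neighbors in the infinite nearest-neighbor component of its complement. This boundary is nearest-neighbor connected (Timár, 2013). If $K$ is a bad component, it consists of good sites.

If an endpoint of our path is bad or enclosed by a bad component, extend the path to the outer boundary of the outermost such component. Then, for each bad component that the path meets, replace the part between the first and the last visit by a detour along the outer boundary. By (7) and the Lipschitz property, the resulting good path stays in the balls $B(x,w_n(x)/3)$ along the curve, and it starts and ends in those at $x_1$ and $x_2$. Lemma 4.2 iii) now gives a $\delta$-chain in $D$ from $U_1$ to $U_2$ whose counts exceed $\lambda+(\ell_c-\varepsilon)\sqrt\lambda$. Hence $\hat m(U_1,U_2)\ge\rho+(\ell_c-4\varepsilon)\sigma_n(\rho)$. □

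## 5 Limit Laws and Confidence Intervals

Our first main result applies to every positive merge level of the cluster tree.

**Theorem 5.1.** *Let $h$ be continuous with compact support, and assume*
$$n\delta^d\to\infty,\qquad\sqrt{n\delta^d}\;\omega(\delta\log n)\to0. \tag{8}$$
*Let $U_1,U_2$ be balls with disjoint closures and $\rho:=m(U_1,U_2)>0$. Then*
$$\frac{\hat m(U_1,U_2)-\rho}{\sigma_n(\rho)}\to\ell_c(d,a)\qquad\text{in probability}.$$
*If, in addition, $h$ can be clustered and (5) holds, then $(\hat\rho-\rho^*)/\sigma_n(\rho^*)\to\ell_c(d,a)$ in probability.*

For $\alpha$-Hölder densities, (8) allows all radii from those with an arbitrarily slowly diverging neighbor count up to a logarithmic factor below the order $n^{-1/(2\alpha+d)}$. In terms of the usual parameter minPts $=k$, the theorem says that two clusters stay connected until the expected neighbor count at their bottleneck falls to $k-(\ell_c+o(1))\sqrt k$.

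*Proof.* Enlarge $X$ to contain $U_1$ and $U_2$. Since $\omega$ is subadditive, there are constants $w_n\to0$ with $w_n/(\delta\log n)\to\infty$ and $\omega(w_n)=o(\sigma_n(\rho))$. The sum in (6) has $O(n)$ terms, so (6) holds. Let $\eta_n=3\omega(w_n)$.

Every curve from $U_1$ to $U_2$ has a point with $h\le\rho$, which gives $(b_2)$. For $(b_1)$, take such a curve with $\min h\ge\rho-\omega(w_n)$, and extend each end by at most $w_n$ towards the center of its ball. Theorem 4.3 and Lemma 4.1 finish the proof. □

For larger radii, the shape of $h$ at the bottleneck matters. We consider the nondegenerate smooth case.

**Assumption S.** The density $h$ can be clustered and is $C^2$ near $\{h=\rho^*\}$. This set contains exactly one critical point $x^*$. The Hessian $H$ at $x^*$ has one positive eigenvalue $\lambda_1$ and $d-1$ negative ones.

We choose coordinates so that $H$ is diagonal with $He_1=\lambda_1e_1$. For $\tau\ge0$, let
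$$g(u)=\tau F(u)+\tfrac12u^\top Hu+\frac{\operatorname{tr}H}{2(d+2)} .$$
We define two suprema of $\min g$ over chains. The supremum $\Lambda_R^-$ is over chains in $B(0,2R)$ from $B(-Re_1,1)$ to $B(Re_1,1)$. The supremum $\Lambda_R^+$ is over chains in $B(0,R+a)$ from $S_R^-$ to $S_R^+$, where $S_R^\pm=\{|u|>R,\ \pm u_1>0\}$.

**Lemma 5.2.** *Almost surely, $\Lambda_R^-$ and $\Lambda_R^+$ equal the same finite value $\Lambda(\tau,H)$ for all large $R$, and this value is continuous in $(\tau,H)$. For $\tau>0$ it has a Lebesgue density. Moreover,*
$$\Lambda(0,H)=\frac{\lambda_1a^2}{8}+\frac{\operatorname{tr}H}{2(d+2)}.$$

*Proof.* Almost surely $F(u)=o(|u|)$. So $b=\inf_tg(te_1)$ is finite, and $\Lambda_R^\pm\ge b$. For large $R_0$, the set $\{g\ge b-1\}\setminus B(0,R_0)$ lies in a double cone $\{|u_1|\ge c|u|\}$, where one step cannot change the sign of $u_1$. For $R>R_0+1$, a nearly optimal chain for $\Lambda^\pm_R$ therefore contains a chain competing for $\Lambda^+_{R_0}$. Hence $\Lambda_R^\pm\le\Lambda_{R_0}^+$.

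In this cone, the step $u\mapsto u+\operatorname{sign}(u_1)\frac a2e_1$ raises the quadratic term by at least $c'|u|$. After enlarging $R_0$, it thus raises $g$. Extend both ends of a nearly optimal chain for $\Lambda_{R_0}^+$ by such steps. This shows $\Lambda_R^+\ge\Lambda_{R_0}^+$. For large $R$ we can also finish with segments of bounded length to $\pm Re_1$, on which $g>\Lambda_{R_0}^+$. This shows $\Lambda_R^-\ge\Lambda_{R_0}^+$.

All these choices are locally uniform in $(\tau,H)$, and $\Lambda_R^-$ is 1-Lipschitz in $g|_{B(0,2R)}$. Continuity follows. By $(a_3)$, $\Lambda_R^-$ is the sum of $\tau\zeta$ and an independent variable. Since $\Lambda=\Lambda_R^-$ for some integer $R$, its law charges no null set when $\tau>0$. Finally, every competing chain has a point with $|u_1|<a/2$. For $\tau=0$ this gives the stated value as an upper bound, and chains on the axis approach it. □

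**Theorem 5.3.** *Let Assumption S and (5) hold, and put $\tau_n=\sigma_n(\rho^*)/\delta^2=(\rho^*/(n\delta^{d+4}))^{1/2}$.*

*i) If $\tau_n\to\infty$, then $(\hat\rho-\rho^*)/\sigma_n(\rho^*)\to\ell_c(d,a)$ in probability.*

*ii) If $\tau_n\to\tau\in[0,\infty)$, then $(\hat\rho-\rho^*)/\delta^2\to\Lambda(\tau,H)$ in distribution.*

The limit in ii) is a mountain pass value of a Gaussian field with quadratic drift. It is an analogue for saddles of the limit that Chernoff (1964) found for the moving window estimate of a mode.

*Proof. Geometry.* Translate so that $x^*=0$. In a small cylinder around the origin, $h$ is concave on the slices orthogonal to $e_1$. Each slice of $\{h>\rho^*\}$ is therefore convex. It is empty for $x_1=0$ and contains the point of the axis otherwise. So $\{h>\rho^*\}$ has two local components, which by Taylor's formula lie in opposite cones $\{\pm x_1\ge c|x|\}$.

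Every other point of $\{h=\rho^*\}$ is regular and lies in the closure of exactly one cluster. Since $M_{\rho^*}=\bigcap_{0<\rho<\rho^*}M_\rho$ is connected, the closures of the clusters meet, and they do so exactly at the origin. Hence the two local components belong to different clusters.

Let $U_1,U_2$ be as in Lemma 4.1. Join their centers by a curve $\Gamma$ that passes through the origin once, follows the axis near it, and otherwise lies in the clusters. Taylor's formula near the origin and compactness elsewhere give a $c>0$ with
$$h(y)\ge\rho^*+c|x|^2\qquad\text{for }x\in\Gamma,\ |y-x|\le c|x|. \tag{9}$$
Similarly, the opposite cones and compactness give $d(x,A_1^*)+d(x,A_2^*)\ge2c|x|$ on $X$. Every curve in $X$ from $U_1$ to $U_2$ has a point $x$ equidistant from both clusters, and at this point
$$h(y)\le\rho^*\qquad\text{for }|y-x|\le c|x|. \tag{10}$$

*Part i).* Choose $R_n\to\infty$ with $R_n^2=o(\tau_n)$. Let $w_n(x)=c'(R_n\delta+|x|)$ for a small $c'\le c/2$. Then (6) holds. If $|x|\ge R_n\delta$, the ball $B_x$ is covered by (9) or (10), respectively. Otherwise $|h-\rho^*|=O(R_n^2\delta^2)=o(\sigma_n(\rho^*))$ on $B_x$. Theorem 4.3 and Lemma 4.1 give the claim.

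*Part ii).* Define $Y_n$ and $F_n$ by
$$Y_n(u)=\delta^{-2}(\hat h(\delta u)-\rho^*)=\mathbb EY_n(u)+\tau_nF_n(u).$$
The covariances of $F_n$ converge to (1). Taylor's formula and the central limit theorem for VC classes changing with $n$ show that $Y_n\to g$ weakly, uniformly on bounded sets (van der Vaart and Wellner, 1996, Theorem 2.11.22). Let $\Lambda_{R,n}^\pm$ be defined like $\Lambda_R^\pm$, but with $Y_n$ and with chains in $D/\delta$. The set $D/\delta$ becomes dense in bounded sets, and the constraints on chains are open. Hence $\Lambda_{R,n}^\pm\to\Lambda_R^\pm$ in distribution for each $R$.

The maximal inequality for VC classes (ibid., Theorem 2.14.1) gives $\mathbb E\sup_{Q_z}|F_n|^{2d}\le C$ uniformly in $n$ and $z$. Summing over $z$ shows that, for large $K$, the event
$$|F_n(u)|\le K+|u|\quad\text{for all }u \tag{11}$$
has probability arbitrarily close to one. We work on this event. We may also assume that every point within distance $\delta$ of $\Gamma$ is within $\min\{a,1\}\delta/4$ of a sample.

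Let $T_n=\delta^{-2}(\hat m(U_1,U_2)-\rho^*)$. By (9) and (11), we have $Y_n(u)\ge c'|u|^2-K'$ within distance 2 of $\Gamma/\delta$. Following $\Gamma$ through the sample therefore gives
$$T_n\ge-K'\qquad\text{and}\qquad T_n\ge\min\{\Lambda_{R,n}^-,\ c'(R-3)^2-K'\}. \tag{12}$$

For the converse, fix a small $r>0$ and then a large $R$. We assign a side to every sample $x=\delta u$ with $Y_n(u)\ge-K'$ and $|u|>R$. If $|x|<2r$, Taylor's formula and (11) give $|u_1|\ge c|u|$, and we use the sign of $u_1$. If $|x|\ge r$, then (11) gives $h(x)\ge\rho^*-o(1)$. So $x$ is within distance $o(1)$ of exactly one cluster, and we use the side of that cluster.

For large $n$ the two rules agree where both apply, and a single step cannot change the side. An optimal $\delta$-chain from $U_1$ to $U_2$ does change sides. After rescaling, it must therefore contain a chain in $B(0,R+a)$ from $S_R^-$ to $S_R^+$. Thus $T_n\le\Lambda_{R,n}^+$.

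Now let $n$, then $R$, and then $K$ tend to infinity. This bound, (12), and Lemmas 5.2 and 4.1 give the claim. □

We finish with the consequences for inference. All statements are for a fixed density.

**Corollary 5.4.** *Suppose that $h$ can be clustered and that (5) holds.*

*i) Assume (8), or Assumption S with $\tau_n\to\infty$. Then the coverage of the interval $\hat\rho\pm z\sigma_n(\hat\rho)$ tends to 0 for $0<z<\ell_c$ and to 1 for $z>\ell_c$. Moreover,*
$$\hat\rho-\ell_c\,\sigma_n(\hat\rho)=\rho^*+o_P(\sigma_n(\rho^*)).$$

*ii) Let Assumption S hold with $\tau_n\to\tau\in(0,\infty)$, and let $\beta\in(0,1)$. Put $\hat\tau=\sigma_n(\hat\rho)/\delta^2$, let $\hat H$ estimate $H$ consistently, and let $\hat q_p$ be the $p$-quantile of $\Lambda(\hat\tau,\hat H)$, computed from the eigenvalues of $\hat H$. Then*
$$\big[\hat\rho-\delta^2\hat q_{1-\beta/2},\ \hat\rho-\delta^2\hat q_{\beta/2}\big]$$
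*contains $\rho^*$ with probability tending to $1-\beta$ and has length $O_P(n^{-2/(d+4)})$. Such an estimator $\hat H$ exists without further assumptions.*

By Theorem 3.3, the limiting coverage in i) is zero for any fixed $z$ once the dimension is large enough.

*Proof.* Part i) follows from Theorems 5.1 and 5.3, since $\hat\rho/\rho^*\to1$ in probability.

For ii), let $G$ and $\hat G$ be the distribution functions of $\Lambda(\tau,H)$ and $\Lambda(\hat\tau,\hat H)$. The latter is defined with probability tending to one. By Lemma 5.2, both are continuous and $\|\hat G-G\|_\infty\to0$ in probability. By Theorem 5.3, $\hat G((\hat\rho-\rho^*)/\delta^2)$ is thus asymptotically uniform, which gives the coverage. The quantiles are tight, which gives the length.

To construct $\hat H$, let $\tilde h$ be the density estimate with kernel proportional to $(1-|x|^2)_+^3$ and a bandwidth $b_n\to0$ satisfying $nb_n^{d+4}/\log n\to\infty$. Apply the uniform bounds of Giné and Guillou (2002) to the kernel and its derivatives. They show that $\tilde h\to h$ uniformly, and that the first two derivatives converge uniformly near $\{h=\rho^*\}$. A minimizer $\hat x$ of $|\tilde h-\hat\rho|+|\nabla\tilde h|$ therefore converges to $x^*$ in probability, and we can take $\hat H=\nabla^2\tilde h(\hat x)$. □
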